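# On Global Rewards and Estimating the Value of Distributed Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a good policy for $n$ cooperating agents from a global reward takes nearly $n$ trials. We ask how many trials it takes to learn only what the best policy is *worth*. For a class of bounded-degree neighborhood graphs, we show that polynomially fewer than $n$ trials always suffice if and only if the class is hyperfinite, as planar graphs and lattices are. For independent agents with two actions we find the exact order of growth, allowing arbitrary adaptive experiments. A constant number of trials achieves any error above $1/16$, and any fixed smaller error needs $\Omega(n^{2/3})$. The exponent then climbs through $4/5, 6/7,\dots$, jumping at thresholds given by the best polynomial approximations to $|x|$.

## 1 Introduction

Bagnell and Ng [1] showed that a learner who sees only the total reward of $n$ agents needs $\Omega(n/\log n)$ trials to find a near-optimal policy, and that local rewards can remove this obstacle. Local rewards, however, must be measured. Before installing a sensor at every intersection, a city would like to know how much better its traffic could be. Its current policy is easily evaluated by running it, so the missing number is the optimal utility $U^*$. Can the global reward reveal $U^*$ long before it reveals how to attain it? The lower bound of [1] does not decide this, since all of its instances have $U^*=1$.

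We give two answers. The first concerns the setting of that lower bound: one step, one state and two actions per agent. Rewards may be random, as in the experiments of [1]. Let $E_k$ be the least uniform error of a polynomial of degree at most $k$ approximating $|x|$ on $[-1,1]$. Theorems 3.3 and 4.1 show that, for even $k\ge2$ and $E_k/2<\epsilon<E_{k-2}/2$, estimating $U^*$ within $\epsilon$ takes

$$\Theta\big(n^{1-1/(k-1)}\big)\ \text{ trials.}$$

| Error $\epsilon$ | Trials |
|---|---|
| between $1/16$ and $1/4$ | $\Theta(1)$ |
| between $0.0338\ldots$ and $1/16$ | $\Theta(n^{2/3})$ |
| between $0.0229\ldots$ and $0.0338\ldots$ | $\Theta(n^{4/5})$ |

Since $kE_k$ tends to Bernstein's constant $\beta=0.2801\ldots$ [2, 17], the exponent is $1-(2/\beta+o(1))\epsilon$ as $\epsilon\to0$.

The second answer concerns agents who influence one another. If the neighborhood graphs are hyperfinite, then for every fixed horizon and accuracy, $O(n^{1-c})$ trials suffice for some $c>0$ (Theorem 4.3). The dynamics may be unknown, and no exploration policy is assumed. For *every* bounded-degree class that is not hyperfinite, this fails (Theorem 3.5). On some graphs the full $\Omega(n/\log n)$ bound holds even for the value (Proposition 3.6).

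Kong, Valiant and Brunskill [11] showed that values can be cheaper than policies in contextual bandits, and [18] studies value estimation and adaptivity in linear bandits. Polynomial approximation and moment matching for estimating $\ell_1$ norms come from [13, 4]. Closest to Theorem 4.1 is the work of Fan et al. [6], who use moments to recover the distribution of regression coefficients from a sublinear sample under a given design. Here the learner chooses the design adaptively. Replacing one agent at a time, in the manner of Lindeberg, then gives only the exponent $1-2/k$, and the sharp exponent rests on the inequality in Lemma 3.1(b).

Hyperfiniteness [5] is a standard tool in local approximation algorithms [9], and our hard networks use parity constraints as in [3]. To our knowledge, the exact adaptive exponents and the characterization by hyperfiniteness are new.

## 2 Preliminaries

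We use the model of [1]. The agents are the $n$ vertices of a known graph $G$, and each has a finite state set $S$ and action set $A$. The set $\mathrm{neigh}(i)$ consists of $i$ and its neighbors and has size at most $B$. A ball of radius $t$ therefore contains at most $B^t$ agents. Initial states are independent across agents, and

$$p(s_{t+1}\mid s_t,a_t)=\prod_{i=1}^n p_i\big(s^{(i)}_{t+1}\mid s_t^{(\mathrm{neigh}(i))},a_t^{(i)}\big).$$

At each step agent $i$ earns a random local reward in $[0,1]$, drawn independently from a law that depends on $(i,s_t^{(i)},a_t^{(i)})$. The **global reward** is the average of the local rewards. A trial lasts $T$ steps, during which the learner sees states and global rewards only.

The utility $U(\pi)$ is the expected sum of the global rewards in a trial. We write $U^*$ for its maximum over all policies, which may use the whole joint history. An algorithm **$\epsilon$-estimates the value** if, in every MDP under consideration, its output is within $\epsilon$ of $U^*$ with probability at least $2/3$. Asymptotics are in $n$, and constants may depend on $\epsilon,|S|,|A|,B,T$.

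Call an MDP **simple** if $T=1$, $|S|=1$ and $A=\{\pm1\}$. Let $\theta_i\in[-1,1]$ be agent $i$'s mean reward for action $+1$ minus its mean reward for $-1$. Writing $U_0$ for the utility of uniformly random actions, we have

$$U^*=U_0+\frac1{2n}\sum_i|\theta_i|.\tag{1}$$

**Definition.** A class of graphs is **hyperfinite** if for every $\eta>0$ there is a $K$ such that each $n$-vertex graph in the class can be split into components of size at most $K$ by deleting at most $\eta n$ edges.

Examples are grids of any fixed dimension and planar graphs of bounded degree [14].

## 3 Value estimation hardness results

Each lower bound uses two priors on MDPs whose optimal values lie, with probability $1-o(1)$, in two intervals more than $2\epsilon$ apart. An $\epsilon$-estimator then yields a test whose acceptance probabilities under the priors differ by at least $1/3-o(1)$. We call this difference the *advantage*. By fixing its random bits, we may take the test to be deterministic.

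We first study a Gaussian game with an unknown vector $\theta$. In round $t=1,\dots,q$ the learner chooses a vector $v_t$ as a function of the past, and sees $y_t=\langle v_t,\theta\rangle+w_t$. The $w_t$ are independent standard normals. Finally it outputs $\phi(y)\in\{0,1\}$. Put

$$F(\theta)=\mathrm E_\theta\,\phi,\qquad J=\sum_t v_tv_t^\top .$$

**Lemma 3.1:** *Suppose that $J_{ii}\le\alpha$ for all $i$ and all observation sequences, and let $p\ge1$.*

*(a) For every direction $u$, everywhere, $|\partial_u^pF|\le\sqrt{p!}\,(\sqrt\alpha\,\|u\|_1)^p$.*

*(b) Let $\tilde F(\xi)=\mathrm E\,F(\xi+\sigma\gamma)$, where $\gamma$ is a standard normal vector and $\sigma>0$. Then, everywhere,*

$$\sum_i(\partial_i^p\tilde F)^2\le p\cdot p!\;\alpha^{p-1}/\sigma^2 .$$

The bound in (b) does not depend on the number of coordinates.

**Proof.** (a) Define Hermite polynomials by $e^{xz-x^2\kappa/2}=\sum_p h_p(z,\kappa)x^p/p!$, and let $Z=\sum_tv_tw_t$. The likelihood ratio of $\theta+xu$ to $\theta$ is $\exp(x\langle u,Z\rangle-x^2u^\top Ju/2)$. The $v_t$ are bounded, so we may differentiate under the expectation:

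$$\partial_u^pF(\theta)=\mathrm E_\theta\big[\phi\,h_p(\langle u,Z\rangle,u^\top Ju)\big].\tag2$$

Let $\kappa=\alpha\|u\|_1^2\ge u^\top Ju$. Put $Z'=\langle u,Z\rangle+\sqrt{\kappa-u^\top Ju}\;w'$, with $w'$ a fresh standard normal. Then $\mathrm E[e^{xZ'-x^2\kappa/2}\mid y]$ is the likelihood ratio above, which has mean 1. Hence $Z'\sim N(0,\kappa)$, and the Hermite term in (2) equals $\mathrm E[h_p(Z',\kappa)\mid y]$. It follows that

$$\mathrm E\,h_p(\langle u,Z\rangle,u^\top Ju)^2\le p!\,\kappa^p,\tag3$$

which proves (a).

(b) We first show that $\tilde F$ is the acceptance function of another strategy, whose matrix $\tilde J$ satisfies

$$\tilde J_{ii}\le\alpha,\qquad \tilde J\preceq\sigma^{-2}I.\tag4$$

Let $Q_t=(I+\sigma^2\sum_{r\le t}v_rv_r^\top)^{-1}$. Given $y_1,\dots,y_{t-1}$, the vector $\theta=\xi+\sigma\gamma$ is Gaussian with covariance $\sigma^2Q_{t-1}$ and mean $Q_{t-1}(\xi+\sigma^2\sum_{r<t}v_ry_r)$. So $y_t$ is conditionally Gaussian, with variance $d_t^2=1+\sigma^2v_t^\top Q_{t-1}v_t$ and mean $\langle Q_{t-1}v_t,\xi\rangle+o_t$. The offset $o_t$ is a function of past observations alone.

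Thus $\tilde y_t=(y_t-o_t)/d_t$ equals $\langle\tilde v_t,\xi\rangle$ plus fresh standard normal noise, where $\tilde v_t=Q_{t-1}v_t/d_t$. The $y_t$ can be recovered recursively from the $\tilde y_t$, so this defines a strategy. The Sherman–Morrison formula gives $Q_t=Q_{t-1}-\sigma^2\tilde v_t\tilde v_t^\top$. Summing over $t$,

$$\tilde J=(I-Q_q)/\sigma^2=J(I+\sigma^2J)^{-1}.$$

This is at most both $J$ and $\sigma^{-2}I$, which proves (4).

Now fix $\xi$, and realize the new strategy's noise as the unit increments of a Brownian motion $W$. Put $v(\tau)=\tilde v_t$ for $\tau\in(t-1,t]$, and

$$M^p_i(\tau)=h_p\Big(\int_0^\tau v_i\,dW,\ \int_0^\tau v_i^2\Big).$$

By Itô's formula, $dM_i^p=p\,M_i^{p-1}v_i\,dW$, and these are square-integrable martingales. Fix a vector $c$, and let $X(\tau)$ be the vector martingale with entries $c_iM_i^{p-1}(\tau)$. Since $v(\tau)$ is known at time $\tau$, the quantity $\langle X(\tau),v(\tau)\rangle$ is the conditional expectation of $\langle X(q),v(\tau)\rangle$ at that time. The Itô isometry and Jensen's inequality give

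$$\mathrm E\Big(\sum_ic_iM_i^p(q)\Big)^2=p^2\,\mathrm E\!\int_0^q\!\langle X(\tau),v(\tau)\rangle^2d\tau\le p^2\,\mathrm E\big[X(q)^\top\tilde JX(q)\big].$$

By (4) and (3), the right side is at most $p^2\sigma^{-2}(p-1)!\,\alpha^{p-1}\|c\|_2^2$. By (2), this also bounds $(\sum_ic_i\partial_i^p\tilde F(\xi))^2$. Maximizing over unit vectors $c$ proves (b). $\square$

The next lemma transfers these bounds to 0/1 rewards. It uses the following local limit theorem (see [15]). If $X$ is a sum of independent 0/1 variables with mean $\mu$ and variance $V$, then for all integers $j$,

$$P(X=j)=(2\pi V)^{-1/2}e^{-(j-\mu)^2/2V}+O(1/V),$$

with an absolute constant.

**Lemma 3.2:** *Let $X$ be a sum of $n$ independent 0/1 variables, with mean $\mu$ and variance $V=\Omega(n)$. Suppose $|V-\bar V|\le\Lambda\sqrt n$, where $1\le\Lambda\le\log n$. Then the squared Hellinger distance between $X$ and an $N(\mu,\bar V)$ variable rounded to the nearest integer is $O(\Lambda^2/n)$.*

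**Proof.** Let $\psi(t)=\log\mathrm Ee^{tX}$, so that $|\psi'''|\le n$. Take an integer $j=\mu+z\sqrt n$ with $|z|\le\log n$. The equation $\psi'(t)=j$ has a solution $t=z\sqrt n/V+O(z^2/n)$, and

$$\psi(t)-tj=-z^2n/2V+O(|z|^3/\sqrt n).$$

Under the law $P_t$ tilted by $e^{tX}$, the summands remain independent, and $X$ has mean $j$ and variance $V+O(|z|\sqrt n)$. Applying the local limit theorem to $P_t$,

$$P(X=j)=e^{\psi(t)-tj}P_t(X=j)=\frac{e^{-z^2n/2\bar V}}{\sqrt{2\pi\bar V}}\Big(1+O\Big(\frac{\Lambda(1+|z|^3)}{\sqrt n}\Big)\Big).$$

The rounded Gaussian obeys the same estimate. So these $j$ contribute $O(\Lambda^2/n)$ to the squared Hellinger distance. The remaining $j$ have total probability $n^{-\omega(1)}$ under both laws. $\square$

A uniform lower bound on Hellinger affinity multiplies over adaptive rounds. Replacing $q$ observations in this way therefore changes an acceptance probability by $O(\Lambda\sqrt{q/n})$.

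**Theorem 3.3:** *Let $k\ge4$ be even and $\epsilon<E_{k-2}/2$. Any algorithm that $\epsilon$-estimates the value of simple MDPs needs $\Omega(n^{1-1/(k-1)})$ trials, even if all local rewards are 0/1-valued.*

**Proof.** *The priors.* By symmetry, $E_{k-1}=E_{k-2}$. The duality between approximation and moment matching [13, 4] gives probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $k-1$ and

$$\int|x|\,d(\nu_1-\nu_0)=2E_{k-2}.$$

Fix a small $\eta>0$ and let $I=[-1+2\eta,1-2\eta]$. Let $\rho_j$ be the mixture of $\nu_j$ rescaled to $I$, with weight $1-\eta$, and the uniform law on $I$, with weight $\eta$. Gauss–Hermite quadrature gives a finitely supported variable $\zeta$ with standard normal moments through order $2k-1$. Choose $\sigma>0$ with $|\sigma\zeta|\le\eta$.

Under prior $j$, let $\theta_i=\xi_i+\sigma\zeta_i$, where all $\xi_i\sim\rho_j$ and $\zeta_i\sim\zeta$ are independent. Action $a$ pays agent $i$ a reward of 1 with probability $(1+a\theta_i)/2$. The two values of $\mathrm E|\theta_i|$ differ by at least $2E_{k-2}(1-\eta)(1-2\eta)-2\eta$, which exceeds $4\epsilon$ for small $\eta$. By (1) and the law of large numbers, the optimal values are separated as required.

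*Reduction to the game.* Suppose $m\le n^{1-1/(k-1)}$ trials are used. The sum of the rewards has mean $n/2+\langle a,\theta\rangle/2$ and variance $V=\sum_i(1-\theta_i^2)/4\ge\eta n/4$. Both priors give the same $\bar V=\mathrm EV$, and $|V-\bar V|\le\sqrt n\log n$ with probability $1-o(1)$. By Lemma 3.2, at a cost of $o(1)$ in advantage, we may pass to the Gaussian game with $v_t=a_t/(2\sqrt{\bar V})$ and $\alpha=m/(\eta n)$.

Next replace the $\zeta_i$ by standard normals, one at a time. By Taylor's theorem and Lemma 3.1(a) with $p=2k$, this costs $O(n\alpha^k)=o(1)$. It remains to compare the means of $\tilde F$ under $\rho_0^n$ and $\rho_1^n$.

*Interpolation.* Since the moments below order $k$ agree, Taylor's formula with integral remainder gives, for smooth $f$,

$$\int f\,d(\rho_1-\rho_0)=\int_If^{(k)}(x)\,\omega(x)\,dx,\qquad\omega(x)=\int\frac{(z-x)_+^{k-1}}{(k-1)!}\,d(\rho_1-\rho_0)(z).$$

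Here $|\omega|\le2$. The measure $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$ dominates $\eta/2$ times Lebesgue measure on $I$. Hence $\omega\,dx=\chi_\lambda\,d\rho_\lambda$ for a function $|\chi_\lambda|\le4/\eta$. By Cauchy–Schwarz and Lemma 3.1(b),

$$\Big|\frac d{d\lambda}\mathrm E_{\rho_\lambda^n}\tilde F\Big|=\Big|\mathrm E_{\rho_\lambda^n}\sum_i\chi_\lambda(\xi_i)\,\partial_i^k\tilde F(\xi)\Big|=O\big(\sqrt{n\alpha^{k-1}}\big).$$

An advantage of $1/3-o(1)$ thus requires $n(m/n)^{k-1}=\Omega(1)$. $\square$

We turn to interacting agents. The next lemma shows that every non-hyperfinite class can host many short-range constraints that form no short cycle. It is in the spirit of the Gaboriau–Lyons theorem [7] and Kun's finite version of it [12].

**Lemma 3.4:** *Let $\mathcal G$ be a non-hyperfinite class with neighborhoods of size at most $B$. There are $\eta>0$ and $\ell$ such that, for every $p$, there are arbitrarily large $G\in\mathcal G$ with the following property. Some set of $N\ge\eta n/B$ vertices carries a graph $\Gamma$ with $2N$ edges and no cycle of length at most $p$, whose edges join vertices at distance at most $\ell$ in $G$.*

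**Proof.** Let $\eta$ be a value for which hyperfiniteness fails. Put $\varrho=1-\eta^2/(16B^2)$, and choose $\ell$ with $\varrho^\ell\le1/12$. Take any $K\ge B^{\ell p}$, and any $G\in\mathcal G$ that cannot be split into components of size at most $K$ by deleting at most $\eta n$ edges. Necessarily $n>K$.

Repeatedly remove a nonempty set $W$ of at most $K$ vertices that has at most $\eta|W|/2$ edges to the remaining vertices. Let $G'$, with $N$ vertices, be what is left when this is no longer possible. At most $\eta n/2$ edges were cut. Deleting also the edges of $G'$ would split $G$, so $BN/2>\eta n/2$.

Let $\mathcal L$ be the Laplacian of $G'$. The matrix $P=I-\mathcal L/(2B)$ is symmetric, stochastic and positive semidefinite. If $f$ is supported on at most $K$ vertices, then summing over level sets and applying Cauchy–Schwarz gives

$$\tfrac\eta2\|f\|_2^2\le\sum_{uv\in G'}|f_u^2-f_v^2|\le\sqrt{2B\,\|f\|_2^2\;f^\top\mathcal Lf}.$$

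So every principal submatrix of $P$ of order at most $K$ has norm at most $\varrho$. A walk of $t\le\ell p$ steps stays in a ball of at most $K$ vertices. Therefore every entry of $P^t$ is at most $\varrho^t$ for such $t$.

Join each pair $u\ne v$ independently with probability $6P^\ell(u,v)\le1/2$. The expected number of edges is $3(N-\operatorname{tr}P^\ell)\ge11N/4$. The expected number of cycles of length at most $p$ is at most

$$\sum_{j=3}^p6^j\operatorname{tr}P^{\ell j}\le N\sum_{j\ge3}2^{-j}=N/4.$$

In some outcome, deleting one edge from each such cycle leaves at least $2N$ edges. Keep exactly $2N$. $\square$

**Theorem 3.5:** *Let $\mathcal G$ be a bounded-degree class that is not hyperfinite. There are $\epsilon>0$, $S$ and $T$ such that, for every $c>0$, $\epsilon$-estimating the value needs more than $n^{1-c}$ trials on infinitely many $G\in\mathcal G$. This holds with two actions, 0/1 rewards and known deterministic dynamics.*

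**Proof.** Take $p>2/c$, take $G$ and $\Gamma$ from Lemma 3.4, and put $L=B^\ell$. Assign each edge of $\Gamma$ to one of its endpoints. Each agent receives at most $L$ edges.

*The MDP.* An agent's state holds the time and a table of $L$ entries from $\{-1,0,1\}$. Call agent $u$'s first action $x_u\in\{\pm1\}$. Later actions have no effect. The dynamics record $x_u$ and pass it along, so that from time $\ell+2$ each agent's table lists the first actions of all agents within distance $\ell$. Set $T=\ell+1+L$.

Each edge $e$ of $\Gamma$ has an unknown sign $\theta_e$. If $e=uv$ is the $j$-th edge assigned to $u$, then at time $\ell+1+j$ agent $u$ earns 1 with probability $1/2+\theta_ex_ux_v/4$. Every other reward is 1 with probability $1/4$. Hence

$$nU^*=\text{const}+\tfrac14\max_x\sum_{e=uv}\theta_ex_ux_v .\tag5$$

At every step the sum of the rewards has variance exactly $3n/16$. If $m=o(n)$ trials are used, Lemma 3.2 lets us pass, at cost $o(1)$, to the Gaussian game with $\alpha=mT/(3n)$.

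*The priors.* Under the planted prior, $\theta_{uv}=z_uz_v$ for independent uniform signs $z_u$, and the maximum in (5) is $2N$. Under the uniform prior, the $\theta_e$ are independent uniform signs. By Hoeffding's inequality, the maximum then exceeds $7N/4$ with probability at most $2^Ne^{-49N/64}=o(1)$. The optimal values are thus separated by $N/(16n)\ge\eta/(16B)$, and we take $\epsilon=\eta/(40B)$. None of $\epsilon,S,T$ depends on $p$.

*The advantage.* Order the edges $e_1,\dots,e_{2N}$. Let $\mu_j$ be the law of $(z,\theta)$ in which the first $j$ edges are planted and the others are independent and uniform. If $e_j=uv$, then $\mu_j$ has density $1+\theta_{e_j}z_uz_v$ with respect to $\mu_{j-1}$. So

$$\mathrm E_{\mu_j}F-\mathrm E_{\mu_{j-1}}F=\mathrm E_{\mu_{j-1}}\big[F(\theta)\,\theta_{e_j}z_uz_v\big].\tag6$$

For $0\le r<p$, let $W_r$ be the ball of radius $r$ about $u$ in $\Gamma-e_j$, and let $D_r$ be the set of edges of $\Gamma-e_j$ leaving it. No $W_r$ contains $v$, because $\Gamma$ has no short cycle. The sets $D_r$ are disjoint and hold at most $L^p$ edges in all.

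Negating $z$ on $W_r$ and $\theta$ on $D_r$ preserves $\mu_{j-1}$ and negates $\theta_{e_j}z_uz_v$. For uniform $\tau\in\{\pm1\}^p$, let $\theta^\tau$ be $\theta$ with its entries on each $D_r$ multiplied by $\tau_r$. Then (6) is at most

$$\max_\theta\big|\mathrm E_\tau[\tau_0\cdots\tau_{p-1}F(\theta^\tau)]\big|$$

in absolute value. Expand $F(\theta^\tau)$ about $\tau=0$. Terms of degree less than $p$ are orthogonal to $\tau_0\cdots\tau_{p-1}$. By Lemma 3.1(a), the remainder is at most $(L^p\sqrt\alpha)^p$.

Summing over $j$, the advantage is $O(n\alpha^{p/2})+o(1)$. This is $o(1)$ when $m\le n^{1-c}$. $\square$

**Proposition 3.6:** *There are fixed $S$ and $T$, and for all large $n$ a graph with $B\le13$, on which $\frac1{40}$-estimating the value needs $\Omega(n/\log n)$ trials.*

**Proof.** We use the existence of $(3,6)$-regular parity-check codes of linear distance [8, 3]. For some $\delta>0$ and all large $N$, there are $2N$ triples on $N$ points, with each point in six triples, such that any set of at most $\delta N$ triples is linearly independent over $\mathbb F_2$.

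Choose $N=\Theta(\log n)$ so that $p=\lfloor\delta N\rfloor\ge2\log_2n$. Take $\lfloor n/N\rfloor$ disjoint copies, join agents who share a triple, and leave the other agents isolated. Use the MDP and priors of Theorem 3.5 with $\ell=1$, replacing products over edges by products over triples. The optimal values are separated by $1/16-o(1)$.

Both priors make the copies independent. Within a copy, they have the same moments of degree less than $p$, by linear independence. Switch the copies from one prior to the other, one at a time. By Taylor's theorem and Lemma 3.1(a), each switch changes $\mathrm EF$ by at most

$$2(2N\sqrt\alpha)^p/\sqrt{p!}\le2\big(2N\sqrt{e\alpha/p}\big)^p.$$

If $m\le c'n/\log n$ for a small constant $c'$, this is at most $2\cdot2^{-p}\le2/n^2$. The advantage is then $o(1)$. $\square$

## 4 Estimating the value from global rewards

For simple MDPs we move agents in groups, each large enough to be heard above the noise. The groups are separated by a Hadamard weighing design, as is done for single arms in [16]. The cumulants of a group's response then reveal the moments of its members' $\theta_i$.

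**Theorem 4.1:** *Let $k\ge2$ be even and $\epsilon>E_k/2$. A non-adaptive algorithm $\epsilon$-estimates the value of simple MDPs using $O(n^{1-1/(k-1)})$ trials.*

**Proof.** The average of one trial with all actions $+1$ and one with all actions $-1$ estimates $U_0$ with variance $O(1/n)$. Replace $|x|$ in (1) by an even polynomial of degree at most $k$ with error $E_k$. This changes (1) by at most $E_k/2$. So it suffices to estimate $\frac1n\sum_i\theta_i^p$, for each even $p$ with $2\le p\le k$, without bias and with a sufficiently small constant variance.

Let $g\le n$ be a power of two, and let $H$ be a $g\times g$ Hadamard matrix. Split the agents into groups $C_1,\dots,C_g$ of size at most $b=\lceil n/g\rceil$.

A *sweep* with signs $z\in\{\pm1\}^n$ consists of $2g$ trials. For $t=1,\dots,g$, play the joint action in which $i\in C_j$ chooses $z_iH_{tj}$, and then play its negative. Let $D_t$ be $n$ times the difference of the two global rewards. Put

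$$Y_j=\frac1g\sum_tH_{tj}D_t,\qquad X_j=\sum_{i\in C_j}z_i\theta_i .$$

In each pair of trials, every agent plays each action once. Given $z$, the $D_t$ are therefore independent with a common variance $V\le n/2$ that does not depend on $z$. Hence $Y$ has conditional mean $X$ and covariance $(V/g)I$.

Draw $k$ independent uniform sign vectors, and run $k$ sweeps with each. Let $Y^{u,w}$ be the result of sweep $w$ with sign vector $u$. Define

$$Z_j=\sum_{\{I_1,\dots,I_r\}}(-1)^{r-1}(r-1)!\prod_{u=1}^r\prod_{w=1}^{|I_u|}Y_j^{u,w},$$

where the sum is over set partitions of $\{1,\dots,p\}$, with blocks listed in a fixed order. The double product has mean $\prod_u\mathrm EX_j^{|I_u|}$, so $\mathrm EZ_j$ is the $p$-th cumulant of $X_j$. Cumulants add over independent terms, and so

$$\mathrm EZ_j=c_p\sum_{i\in C_j}\theta_i^p,\qquad c_p=(\log\cosh)^{(p)}(0)\ne0.$$

Our estimate is $\sum_jZ_j/(c_pn)$.

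Each $Z_j$ is affine in the result of any one sweep, and the sweeps are independent given the signs. The variance of $\sum_jZ_j$ is thus unchanged if the errors $Y-X$ are replaced by independent $N(0,(V/g)I)$ vectors. After this replacement the $Z_j$ are independent. Each factor $Y_j^{u,w}$ has $L^{2p}$ norm $O(\sqrt b)$ by Khintchine's inequality, so $\mathrm EZ_j^2=O(b^p)$ by Hölder's inequality.

The estimate therefore has variance $O(gb^k/n^2)=O(b^{k-1}/n)$. Taking $g$ to be about a large constant times $n^{1-1/(k-1)}$ makes this as small as required. The total number of trials is $2gk^2+2$. $\square$

For general MDPs, suppose that deleting at most $\eta n$ edges splits $G$ into *clusters* of size at most $K$. Distances are still measured in $G$. For a cluster $C$, let $\Pi_C$ be the finite set of deterministic rules that choose the actions in $C$ from the time and the current states in $C$. For $\pi\in\Pi_C$ define

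$$\Delta_C(\pi)=n\big[U(\pi\text{ on }C,\text{ uniformly random actions elsewhere})-U_0\big].$$

Only agents within distance $T$ of $C$ are affected by $\pi$, so $|\Delta_C(\pi)|\le TKB^T$.

**Lemma 4.2:** *For any such clustering,*

$$\Big|U^*-U_0-\frac1n\sum_C\max_{\pi\in\Pi_C}\Delta_C(\pi)\Big|\le4\eta TB^{2T}.$$

**Proof.** Call an agent *interior* if its ball of radius $T$ lies in its own cluster. The number $n'$ of other agents is at most $2\eta nB^T$.

Fix $C$, and consider at each time $t$ the agents within distance $T-t$ of its interior. These agents lie in $C$, and their states form a finite-horizon MDP driven by their own actions. Let $f_C^*$ be the optimal total reward of the interior agents in this MDP. No joint policy gives them more, and some $\pi\in\Pi_C$ gives them $f_C^*$ whatever happens outside $C$. Let $f^0_C$ be their expected total reward under random actions.

Both $nU^*-\sum_Cf_C^*$ and $nU_0-\sum_Cf_C^0$ lie in $[0,Tn']$. Also, $\max_\pi\Delta_C(\pi)$ differs from $f_C^*-f_C^0$ by at most $T$ times the number of non-interior agents within distance $T$ of $C$. Each agent is that close to at most $B^T$ clusters. The total error is at most $Tn'(1+B^T)/n$. $\square$

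**Theorem 4.3:** *Let $\mathcal G$ be a hyperfinite class of bounded degree, and fix $\epsilon>0$, $S$, $A$ and $T$. There is a $c>0$ such that $O(n^{1-c})$ trials with uniformly random actions suffice to $\epsilon$-estimate the value on every $G\in\mathcal G$. The dynamics, rewards and initial laws may all be unknown.*

**Proof.** Choose $\eta$ so that the error in Lemma 4.2 is at most $\epsilon/3$, and take the corresponding $K$ and clusters. The vectors $\Delta_C$ have bounded dimension and bounded entries. By the Weierstrass theorem there is, for each such dimension, a polynomial that approximates the maximum coordinate within $\epsilon/3$ on the relevant cube. Let $P_C$ be the polynomial for $C$, and let $D\ge1$ bound the degrees. It suffices to estimate $U_0$ and $\frac1n\sum_CP_C(\Delta_C)$ without bias and with variance $o(1)$.

*One pair of trials.* We use random trajectories as in [10]. Run two independent trials. Let $Y_i$ be agent $i$'s total reward in the first minus its total reward in the second. The sum $Y=\sum_iY_i$ is observed. Put

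$$W_{C,\pi}=|A|^{T|C|}\,\mathbf 1\{\text{all actions of }C\text{ in the first trial agree with }\pi\}-1.$$

Then $W_{C,\pi}$ is bounded and has mean zero. By importance weighting, $\mathrm E[W_{C,\pi}Y]=\Delta_C(\pi)$.

Generate both trials from independent random seeds, one per agent. Each $Y_i$ has mean zero and depends only on seeds within distance $T$ of $i$, so $\mathrm EY^2=O(n)$. For the same reason, the return of one trial estimates $U_0$ with variance $O(1/n)$.

Call clusters $C,C'$ *far* if their distance exceeds $6T$. For such a pair, write $W=W_{C,\pi}$ and $W'=W_{C',\pi'}$. These depend only on seeds within distance $T$ of their clusters. So $\mathrm E[WW'Y_iY_j]=0$ unless one of $i,j$ is within distance $2T$ of $C$ and the other is within distance $2T$ of $C'$. If $i$ is near $C$ and $j$ is near $C'$ in this sense, then $WY_i$ and $W'Y_j$ are independent. Summing over both orders gives

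$$\mathrm E[(WY)(W'Y)]=2\Delta_C(\pi)\Delta_{C'}(\pi').\tag7$$

Thus, although all the estimates share the same noisy $Y$, far clusters have covariance only $O(1)$.

*Batches.* Take $D$ independent batches of $b\le n$ pairs. Let $\hat\Delta_C^w(\pi)$ be the average of $W_{C,\pi}Y$ over batch $w$. In each monomial of $P_C$, estimate the $w$-th factor from batch $w$. This gives an unbiased estimate $\hat P_C$ of $P_C(\Delta_C)$, with $\mathrm E\hat P_C^2=O((n/b)^D)$.

For far clusters, (7) gives

$$\mathrm E[\hat\Delta_C^w(\pi)\hat\Delta_{C'}^w(\pi')]=(1+1/b)\,\Delta_C(\pi)\Delta_{C'}(\pi').$$

Multiplying over batches yields $\mathrm{Cov}(\hat P_C,\hat P_{C'})=O(1/b)$. Each cluster is far from all but $O(1)$ others, so

$$\mathrm{Var}\Big(\frac1n\sum_C\hat P_C\Big)=O\Big(\frac{(n/b)^D}n+\frac1b\Big).$$

This is $o(1)$ for $b=\lceil n^{1-1/(2D)}\rceil$. $\square$

## 5 Demonstration

We illustrate the results by calculation on the two domains used in [1]. In the first, each agent succeeds with probability $0.8$ under one action and $0.2$ under the other. Thus $\theta_i=\pm0.6$, $U_0=0.5$ and $U^*=0.8$.

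The best quadratic approximation to $|x|$ is $x^2+1/8$. With a number of trials independent of $n$, the estimator of Theorem 4.1 is concentrated around $0.7425$. The best quartic is approximately $0.0676+1.9303x^2-1.0655x^4$, which moves the estimate to about $0.812$ at a cost of $O(n^{2/3})$ trials. Neither estimate requires identifying any agent's better action.

The second domain, SYSADMIN, places the agents on a ring. Rings are hyperfinite, so for any fixed horizon and accuracy its optimal value can be estimated from $O(n^{1-c})$ trials of the global reward.

The exponent $c$ supplied by Theorem 4.3 is very small, and we have not determined the best exponent for rings or grids. For simple MDPs, our bounds leave open the threshold accuracies $\epsilon=E_k/2$ themselves.
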